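# On the fastest convergence of LSE in regression with quadratic long-range dependent errors on spheres in $\mathbb R^3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the least squares estimator can approach its Rosenblatt-type limit on spheres of growing radius $r$ in $\mathbb R^3$. The errors are $\eta^2-1$, where $\eta$ is an isotropic Gaussian field with long-range dependence parameter $\alpha\in(0,1)$. For every field, every weight-independent normalisation and a generic smooth weight, the Kolmogorov distance is not $O(r^{-\beta})$ for any $\beta>8-3\alpha$. If neither $3\alpha$ nor $4\alpha$ is an integer, a single field attains the order $r^{-(8-3\alpha)}$ for all smooth weights. For the constant weight every power rate is attainable when $\alpha$ is transcendental, but no field satisfying the standard assumptions gives an exponential rate.

**AMS classification:** 62H11, 62J05, 60G60, 60F05.

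## 1. Introduction

Inference about a trend observed on a large sphere relies on a limit law, so one needs to know how accurate that law can be. Regression for random fields on spheres goes back to Yadrenko [1]. For non-linear transformations of long-range dependent Gaussian fields the limits are in general non-Gaussian, see [2, 3].

Upper bounds on the distance to such limits were obtained in [4] for fractional Brownian motion, in [5, 6] for fields on solid bodies and in [7] for hypersurfaces. Anh, Olenko and Vaskovych [8] extended them to the least squares estimator (LSE), which is a weighted functional of the field. Their simulations use dimension three and the errors $\eta^2-1$. In that setting their theorem guarantees a rate $r^{-\varkappa}$ with $\varkappa<\frac{2\alpha(1-\alpha)}{3(2-\alpha)}<0.12$, the same for all weights. The simulations showed no effect of the weight and gave the fit $\log\rho\approx-1.512-0.000576\,r$, which would mean exponential decay of the distance $\rho$. The authors asked for sharp bounds and extremal examples.

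In this paper we keep that setting and optimise over the field. For a given field the rate is usually determined by one correction term, as in the exact Berry–Esseen asymptotics of [9] for Gaussian limits. However, that term can be cancelled by changing the covariance function at short distances, and so can many later ones. A lower bound for all fields has to exclude every such cancellation.

We show that one combination of corrections to the third cumulant has a fixed sign. This gives the barrier $8-3\alpha$ for every $\alpha$. We then construct fields that reach the barrier for all but five values of $\alpha$. We are not aware of earlier lower bounds for Rosenblatt-type limits that hold for all covariance functions.

Several tools have known origins. Fredholm determinants were used for Rosenblatt-type laws of random fields in [10]. Our trace expansions are of Szegő type, compare [11] for spheres. Cancelling successive corrections by short-distance tuning is the idea of Symanzik's improvement programme [12]. The Hardy inequality below is proved by the classical Riccati method.

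Section 2 fixes the notation and Section 3 states the results. The proofs are in Section 4. Section 5 returns to the model simulated in [8], and Section 6 lists open questions.

## 2. Definitions

Throughout,
$$0<\alpha<1,\qquad s=2-\alpha\in(1,2),\qquad \gamma=8-3\alpha=3s+2,\qquad K(t)=t^{-\alpha}.$$
Let $S(r)\subset\mathbb R^3$ be the sphere of radius $r$ centred at the origin, $S=S(1)$, and let $\sigma$ be the surface measure. The constants $C,c$ may change from line to line. A hat denotes the Fourier transform of a radial function *in the plane*. We put $\theta=\xi\,d/d\xi$, so the planar Laplacian of a radial function is $\Delta=\xi^{-2}\theta^2$.

A *field* is a measurable, mean-square continuous, centred, homogeneous isotropic Gaussian field $\eta$ on $\mathbb R^3$ with unit variance. Its covariance function is
$$B(t)=\int_0^\infty\frac{\sin tz}{tz}\,d\Phi(z)\tag{1}$$
for a probability measure $\Phi$. The following assumptions are those of [8].

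**Assumption 1.** $B(t)=t^{-\alpha}L_0(t)$, where $L_0$ is slowly varying at infinity.

**Assumption 2.** The spectral density is $f(z)=c_2z^{\alpha-3}L(1/z)$, where $c_2=\Gamma(\frac{3-\alpha}2)/(2^\alpha\pi^{3/2}\Gamma(\frac\alpha2))$ and $L$ is locally bounded and slowly varying. For large $r$ and all $t\ge1$,
$$|1-L(tr)/L(r)|\le C\,q(r)\int_1^tu^{\tau-1}du,$$
where $q\to0$ is regularly varying with index $\tau\le0$.

Under both assumptions $L_0\sim L$, see [8].

For $x\in S(r)$,
$$\int_{S(r)}F(\|x-y\|)\,\sigma(dy)=2\pi\int_0^{2r}F(t)\,t\,dt.\tag{2}$$
We identify a function $F$ on $(0,2]$ with the operator on $L_2(S)$ with kernel $F(\|x-y\|)$. Let $\omega_\ell=\ell+\frac12$, and let $\Pi_\ell$ be the projection on the $2\omega_\ell$-dimensional space of spherical harmonics of degree $\ell$. On this space $F$ has the eigenvalue
$$2\pi\int_0^2F(z)P_\ell(1-z^2/2)\,z\,dz,\tag{3}$$
where $P_\ell$ is the Legendre polynomial.

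Define polynomials with rational coefficients by
$$\Big(\frac{\sin(x/2)}{x/2}\Big)^u=\sum_{j\ge0}q_j(u)x^{2j},\qquad \pi_j(p)=(-1)^jq_j(p-1)\,p(p+1)\cdots(p+2j-1).$$
The leading term of $\pi_j(p)$ is $p^{3j}/(24^jj!)$. The operators $\mathcal L_j=(-d^2/d\xi^2)^jq_j(-\theta-1)$ satisfy $\mathcal L_j\xi^{-p}=\pi_j(p)\xi^{-p-2j}$. In particular, $\mathcal L_1g=-(\xi g)'''/24$.

If $p>0$ is not an even integer, the eigenvalues of $z^{p-2}$ are the values at $\omega=\omega_\ell$ of
$$c(p)\frac{\Gamma(\omega+\frac{1-p}2)}{\Gamma(\omega+\frac{1+p}2)}\sim c(p)\sum_{j\ge0}\pi_j(p)\,\omega^{-p-2j},\qquad c(p)=\frac{2^p\pi\,\Gamma(p/2)}{\Gamma(1-p/2)}\ne0.\tag{4}$$
The gamma ratio equals $\Gamma(p)^{-1}\int_0^\infty e^{-\omega t}(2\sinh\frac t2)^{p-1}dt$ for large $\omega$. Thus the expansion follows from Watson's lemma and may be differentiated. We write $\lambda(\omega)$ for the left side of (4) at $p=s$, which corresponds to $K$. Note that
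$$c(p+2)=-p^2c(p),\qquad g_0(\xi):=\widehat K(\xi)=c(s)\xi^{-s}.$$

## 3. Model and results

On $S(r)$ we observe
$$Z(x)=a\,h_{rad}(r)\,h(x/r)+\eta^2(x)-1,$$
where $h_{rad}(r)\ne0$ and the real weight $h\in C^\infty(S)$, $h\not\equiv0$, are known. If $\hat a_r$ is the LSE of $a$, then $\hat a_r-a$ is a deterministic multiple of
$$X_r(h)=\frac{r^\alpha}{L(r)}\int_S(\eta^2(rx)-1)\,h(x)\,\sigma(dx).$$

Put $B_r(z)=r^\alpha B(rz)/L(r)$. Then $X_r(h)$ is distributed as $\sum_kw_k(\zeta_k^2-1)$, where the $\zeta_k$ are independent standard normal and the $w_k$ are the eigenvalues of $B_r^{1/2}hB_r^{1/2}$. Its $m$-th cumulant, $m\ge2$, is $2^{m-1}(m-1)!\operatorname{tr}(hB_r)^m$.

Let $X(h)$ be defined in the same way with $K$ in place of $B_r$. Up to a common factor, $X_r(h)$ and $X(h)$ are the normalised estimator and its limit in [8]. With $\rho$ the Kolmogorov distance, put
$$\rho_r(h)=\rho(X_r(h),X(h)),\qquad \varkappa(\eta,h)=\liminf_{r\to\infty}\frac{-\log\rho_r(h)}{\log r}.$$

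The lower bound needs neither Assumption 1 nor Assumption 2.

**Theorem 1.** *Let $\alpha\in(0,1)$, let $\eta$ be any field and let $L$ be any positive function not depending on $h$. Then the set of weights with $\varkappa(\eta,h)>8-3\alpha$ is meagre in $C^\infty(S)$.*

In particular, the inequality $\varkappa(\eta,h)\le8-3\alpha$ holds for some positive weights arbitrarily close to $1$.

**Theorem 2.** *Let $\alpha\in(0,1)\setminus\{\frac14,\frac13,\frac12,\frac23,\frac34\}$. There is a field satisfying Assumptions 1 and 2 such that $\rho_r(h)=O(r^{-(8-3\alpha)})$ for every smooth weight $h\not\equiv0$.*

For these $\alpha$, maximising over the fields that satisfy both assumptions, we obtain
$$\max_\eta\ \min_h\ \varkappa(\eta,h)=8-3\alpha .$$

Theorem 1 cannot be extended to every weight. Indeed, part (i) of the next result shows that the weight can change the exponent by an arbitrarily large amount.

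**Theorem 3.** *Let $h\equiv1$.*

*(i) If $\alpha\in(0,1)$ is transcendental, then for every $N$ there is a field satisfying Assumptions 1 and 2 with $\rho_r(1)=O(r^{-N})$.*

*(ii) If $\alpha\in(0,1)$ and $\eta$ satisfies Assumptions 1 and 2, there is no $c>0$ with $\rho_r(1)=O(e^{-cr})$.*

## 4. Proofs of the results from Section 3

Write $\delta_m(F)=\operatorname{tr}(hF)^m-\operatorname{tr}(hK)^m$ and
$$F^\triangle(x,y,u)=F(\|x-y\|)F(\|y-u\|)F(\|u-x\|).$$
For a function $D$ on $(0,\infty)$ we put $D_r(z)=r^\alpha D(rz)$. The notation $B_r$ keeps its meaning from Section 3.

**Lemma 1.** *If $\varkappa(\eta,h)>\beta>0$, then $\delta_m(B_r)=O(r^{-\beta})$ for $m=2,3$.*

*Proof.* The variables $X_r(h)$ lie in the second Wiener chaos and converge in law. By hypercontractivity and the Paley–Zygmund inequality their variances are bounded for large $r$, so their tails are uniformly exponential. Hence the $m$-th moments of $X_r(h)$ and $X(h)$ differ by at most
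$$C\int_0^\infty x^{m-1}\min(\rho_r(h),e^{-cx})\,dx=O(r^{-\beta}).$$
For $m=2,3$ these moments are the cumulants. ∎

**Lemma 2.** *Suppose that the set in Theorem 1 is not meagre. Then there are $\varepsilon\in(0,\alpha/2)$, $k\in\mathbb N$ and $L_\infty\in(0,\infty)$ such that, for $\beta=\gamma+2\varepsilon$, $D=B/L_\infty-K$ and large $r$,*
$$\Big|\int_{S\times S\times S}\big((K+D_r)^\triangle-K^\triangle\big)\psi\Big|\le Cr^{-\beta}\|\psi\|_{C^k},\tag{5}$$
$$\int_1^2D_r^2\,dz\le Cr^{-\beta},\qquad \Big|\int_{S\times S}D_r\,\psi\Big|\le Cr^{-\beta}\|\psi\|_{C^k}.\tag{6}$$

*Proof.* By Lemma 1 the set is covered by the closed sets
$$\{h:\ |\delta_m(B_r)|\le nr^{-\gamma-1/n}\ \text{for } r\ge n,\ m=2,3\},\qquad n\in\mathbb N .$$
One of them therefore contains a ball of some $C^j$ norm. Take finite differences of order $m$ at its centre. This bounds the symmetric multilinear forms with kernels $B_r^2-K^2$ and $B_r^\triangle-K^\triangle$ by $Cr^{-\beta}\prod\|h_i\|_{C^j}$, for a small $\varepsilon>0$. Expanding $\psi$ in products of spherical harmonics gives, for some $k$,
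$$\Big|\int(B_r^2-K^2)\psi\Big|\le Cr^{-\beta}\|\psi\|_{C^k},\qquad \Big|\int(B_r^\triangle-K^\triangle)\psi\Big|\le Cr^{-\beta}\|\psi\|_{C^k}.\tag{7}$$

Let $I$ be a short open interval around $\sqrt2$. Triples of points with all three distances in $I$ are nearly orthonormal. Thus the image of $\sigma^{\otimes3}$ under the three distances has a smooth positive density on $I^3$.

Put $(F,\phi)=\int F\phi\,z\,dz$. In (7) take for $\psi$ a product $\phi_1\otimes\phi_2\otimes\phi_3$ of functions in $C_c^\infty(I)$, multiplied by $z_1z_2z_3$ and divided by this density. Then
$$\prod_i(B_r,\phi_i)-\prod_i(K,\phi_i)=O\Big(r^{-\beta}\prod_i\|\phi_i\|_{C^k}\Big).$$
Fix $\phi_0\in C_c^\infty(I)$ with $\phi_0\ge0$ and $\phi_0(\sqrt2)>0$. Taking first $\phi_1=\phi_2=\phi_3=\phi_0$, and then only $\phi_2=\phi_3=\phi_0$, we obtain
$$(B_r-K,\phi)=O(r^{-\beta}\|\phi\|_{C^k})\tag{8}$$
for $\phi$ supported in a fixed compact subset of $I$.

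We have
$$(B_{tr},\phi_0)=\frac{L(r)}{L(tr)}\,t^{-s}\,(B_r,\phi_0(\cdot/t)).$$
By (8), $L(tr)/L(r)=1+O(r^{-\beta})$ uniformly for $t$ near $1$. Summing along geometric progressions gives $L(r)=L_\infty(1+O(r^{-\beta}))$. Hence (7) and (8) remain true with $K+D_r$ in place of $B_r$, which proves (5). Moreover,
$$(D_r^2,\phi_0)=((K+D_r)^2-K^2,\phi_0)-2(D_r,K\phi_0)=O(r^{-\beta}).$$
By dilation, $\int D_r^2\,dz=O(r^{-\beta})$ over every compact subinterval of $(0,\infty)$.

Finally, let $W_r$ and $W$ be the kernels of the squares of the operators $(K+D_r)\phi_0$ and $K\phi_0$. The kernel $W$ is smooth. It is positive, since any two points of $S$ have a common orthogonal point. Also $\sup|W_r-W|=O(r^{-\beta})$, by (8) for the terms linear in $D_r$ and by the Cauchy–Schwarz inequality for the quadratic term. Apply (5) to
$$\frac{\psi(x,y)}{W(x,y)}\,\phi_0(\|x-u\|)\,\phi_0(\|y-u\|).$$
Since $K+D_r$ is bounded in $L_2(S\times S)$ by (7), the second bound in (6) follows. ∎

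We now choose the test function for (5). Put
$$\nu=\frac{(s+2)(3s+4)}{6(s+1)},\qquad \mu=s+\nu=\frac{9s^2+16s+8}{6(s+1)},\qquad b=\nu^2+\frac{2(s+2)^2}{3(s+1)}.$$
For a triangle with squared sides $p_1,p_2,p_3$ let
$$\Psi=\Big(\frac13+\frac\mu2\Big)\sum_{i<j}p_ip_j-\frac\mu4\sum_ip_i^2 .$$
For a fixed $x\in S(r)$ define the symmetric trilinear form
$$T_r(F_1,F_2,F_3)=\int_{S(r)}\int_{S(r)}F_1(\|x-y\|)F_2(\|x-u\|)F_3(\|y-u\|)\,\Psi\,\sigma(dy)\sigma(du).$$
Let $T_\infty$ be the same form in the plane.

For $\varepsilon\in(0,\alpha/2)$ let $\mathcal D$ be the space of functions $D$ with
$$\|D\|_*^2=\int_0^\infty D^2(t)(1+t)^{4+s+\varepsilon}\,t\,dt<\infty,\qquad \int_0^\infty D(t)\,t\,dt=0 .$$
For $D\in\mathcal D$ put $v=\widehat D$, $g=g_0+v$, $Y=\theta g+sg=\theta v+sv$ and
$$J(D)=\int_0^\infty g\,\big[(\theta Y+\nu Y)^2-bY^2\big]\,\xi^{-3}d\xi .$$

**Lemma 3.** *For $D\in\mathcal D$ both terms of $J(D)$ converge absolutely, $Y(\xi)=o(\xi)$ as $\xi\to0$, and*
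$$\lim_{r\to\infty}\big[3T_r(D,D,K)+T_r(D,D,D)\big]=\frac{J(D)}{2\pi}.$$

*Proof.* We verify the formula on a dense set and then show that both sides are continuous, uniformly in $r$.

*Step 1: the dense set.* The transform $D\mapsto v$ identifies $\mathcal D$ with the radial functions vanishing at $0$ in the Sobolev space $H^q(\mathbb R^2)$, where $q=2+(s+\varepsilon)/2\in(2,3)$. Their gradients also vanish at $0$. An element of $H^{-q}$ supported at $0$ has order at most one. By the Hahn–Banach theorem and averaging over rotations, the functions $v\in C_c^\infty(0,\infty)$ are dense.

For such $v$, apply Parseval's identity, replacing each $p_i$ by $-\Delta$ acting on the $i$-th factor. Use also $\int g'^2\Delta g\,\xi\,d\xi=\frac23\int g'^3d\xi$, which is valid for the terms containing $v$. We find that $2\pi[3T_\infty(D,D,K)+T_\infty(D,D,D)]$ is the part of degrees two and three in $v$ of
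$$\int\big[g(\Delta g)^2\xi-\mu g'^3\big]d\xi=\int\xi^{-2}\big[g(\theta^2g)^2-\mu(\theta g)^3\big]\frac{d\xi}\xi .$$
Direct expansion gives the identity
$$
\begin{aligned}
&\xi^{-2}\big[g(\theta^2g)^2-\mu(\theta g)^3\big]+\theta\Big[\xi^{-2}\Big(\mu g(\theta g)^2+2s\nu g^2\theta g+\tfrac{s^2}2(b-\nu^2)g^3\Big)\Big]\\
&\qquad=\xi^{-2}g\big[(\theta Y+\nu Y)^2-bY^2\big].
\end{aligned}
$$
Hence that part equals $J(D)$.

*Step 2: continuity of $J$.* Sobolev embedding gives
$$\sup|v|\le C\|D\|_*,\qquad |v|+|\theta v|\le C\|D\|_*\,\xi^{1+(s+\varepsilon)/2},\qquad \|\Delta v\|_{L_p}\le C\|D\|_*,$$
where $2/p=1-(s+\varepsilon)/2$. With Hölder's inequality near the origin this yields
$$\int_0^\infty(1+\xi^{-s})\,|\theta^jv|^2\,\xi^{-3}d\xi\le C\|D\|_*^2,\qquad j=0,1,2 .$$
So $J$ is the sum of a bounded quadratic form and a bounded cubic form.

*Step 3: uniform bounds for $T_r$.* The middle side of a triangle is at least half of the longest, so $|\Psi|\le C\sum_{i<j}p_ip_j$. By (2) and Schur's test,
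$$|T_r(F_1,F_2,F_3)|\le C\|F_1\|_*\|F_2\|_*\|F_3\|_*.$$

Next, let $k_r(t_1,t_2)$ be the mean of $\|y-u\|^{-\alpha}\Psi$ over $\|x-y\|=t_1$, $\|x-u\|=t_2$. Then
$$T_r(D,D,K)=4\pi^2\int_0^{2r}\!\!\int_0^{2r}D(t_1)D(t_2)\,k_r(t_1,t_2)\,t_1t_2\,dt_1dt_2,$$
and $k_r(t,0)=k_r(0,t)=t^{s+2}/3$. We claim that
$$\big|k_r(t_1,t_2)-\tfrac13t_1^{s+2}-\tfrac13t_2^{s+2}\big|\le C\,m_r(t_1)m_r(t_2),\qquad m_r(t)=t^{1+s/2}\Big(1-\frac{t^2}{4r^2}\Big)^{-\alpha/2}.\tag{9}$$

By symmetry assume $t_1\le t_2$. If $t_1\le t_2/2$, apply Taylor's formula in $y$ at $x$. The gradient is $O(t_2^{s+1})$ and the Hessian is $O(t_2^s)$. The mean of $y-x$ over its circle has length $t_1^2/(2r)\le t_1^2/t_2$. So the left side of (9) is $O(t_1^2t_2^s)$, which suffices. If $t_1>t_2/2$, use that the mean of $\|y-u\|^{-\alpha}$ over a circle of radius $\varrho$ is at most $C\varrho^{-\alpha}$, with $\varrho=t_1(1-t_1^2/4r^2)^{1/2}$.

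Since $\alpha<1$, the Cauchy–Schwarz inequality gives $\int_0^{2r}|D|m_r\,t\,dt\le C\|D\|_*$ uniformly in $r\ge1$. Also, because $\int_0^\infty D\,t\,dt=0$,
$$\Big|\int_0^{2r}D\,t\,dt\Big|\le Cr^{-1-s/2}\|D\|_*,\qquad \int_0^{2r}|D|\,t^{s+3}dt\le Cr^{1+s/2}\|D\|_* .$$
Therefore $|T_r(D,D,K)|\le C\|D\|_*^2$ on $\mathcal D$.

On the dense set $D$ is a Schwartz function, and (9) justifies $T_r\to T_\infty$. Equicontinuity completes the proof. ∎

**Lemma 4.** *There is $b'>b$ such that, for every $Y$ as in Lemma 3 and every $z>0$,*
$$\int_0^z\frac{(\theta Y+\nu Y)^2}{\sqrt{1-\xi^2/z^2}}\,\frac{d\xi}{\xi^3}\ \ge\ b'\int_0^z\frac{Y^2}{\sqrt{1-\xi^2/z^2}}\,\frac{d\xi}{\xi^3}.$$

*Proof.* Put $\Lambda=\nu+1$, $m_\pm=\Lambda\pm\frac{11}9$ and $b'=m_+m_-$. Since
$$\Lambda^2-b=1+\frac{s(s+2)}{3(s+1)}>\frac32>\Big(\frac{11}9\Big)^2,$$
we have $b'>b$. Since $\frac74<\nu<\frac{20}9$, we have $1<m_-<2$, and hence $m_-^2<m_-+2<m_+$.

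Let $u=\sqrt{1-\xi^2/z^2}$ and $m(u)=\min(b'u,m_+)$. Integrate the inequality
$$u^{-1}(\theta Y+\nu Y)^2\ge2mY(\theta Y+\nu Y)-um^2Y^2$$
against $\xi^{-3}d\xi$. In the integration by parts the boundary terms vanish, because $m(0)=0$ and $Y=o(\xi)$. Since $\theta u=-(1-u^2)/u$, it remains to check that
$$2\Lambda mu+(1-u^2)m'(u)-m^2u^2-b'\ge0,\qquad 0<u<1 .$$

For $u<1/m_-$ the left side equals $b'u^2(2\Lambda-1-b'u^2)$. It is non-negative because $b'u^2\le m_+<2\Lambda-1$.

For $u>1/m_-$ it equals $(m_+u-m_-)(m_+-m_+u)$. It is non-negative because $m_+u\ge m_+/m_->m_-$. ∎

**Proof of Theorem 1.** Suppose that the set is not meagre, and take $D$ from Lemma 2. By (6),
$$\int_r^{2r}D^2\,t\,dt=O(r^{-4-s-2\varepsilon}),\qquad \int_0^{2r}D\,t\,dt=O(r^{s-\beta}).$$
Thus $D\in\mathcal D$. Applying (5) with $\psi=\Psi$ and rescaling gives
$$3T_r(D,K,K)+3T_r(D,D,K)+T_r(D,D,D)=O(r^{\gamma-\beta})\to0.\tag{10}$$

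We show that the first term tends to zero. It is a constant times $r^\gamma\int_0^2D_r(z)w(z)\,z\,dz$, where
$$w(\|x-y\|)=\int_S\|x-u\|^{-\alpha}\|u-y\|^{-\alpha}\,\Psi\,\sigma(du).$$
Let $p,p'\in s+2\mathbb Z_+$. Comparing the expansions (4) shows that the composition of $z^{p-2}$ and $z^{p'-2}$ is a finite combination of the kernels $z^{p+p'-2+2n}$, $n\ge0$, plus a $C^k$ kernel. The coefficient for $n=0$ is $c(p)c(p')/c(p+p')$. Here we use that $2s$ is not an even integer.

Consequently $w=\sum_{n}d_nz^{2s+2+2n}+w_1$, where the sum is finite and $w_1$ is a $C^k$ kernel. The relation $c(p+2)=-p^2c(p)$ gives
$$\frac{c(2s+4)}{s^2c(s)^2}\,d_0=\Big(\frac13+\frac\mu2\Big)\big(s^2+8(s+1)^2\big)-\frac\mu4\big(2(s+2)^2+16(s+1)^2\big)=0 .$$

By (6), $w_1$ contributes $O(r^{-\beta})$ to the integral. For $p\ge2s+4$ write $z^p$ as a smooth kernel plus $\sum_{j\ge0}2^{-jp}\phi(2^jz)$, with $\phi\in C_c^\infty(0,2)$. By (6),
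$$(D_r,\phi(2^j\cdot))=2^{-js}(D_{r2^{-j}},\phi)=O\big(2^{j(\beta-s)}r^{-\beta}\big).$$
This holds also when $r2^{-j}$ is small, since then $(D_{r2^{-j}},\phi)$ is bounded. The series over $j$ converges because $p+s\ge\gamma+2>\beta$. Thus $T_r(D,K,K)=O(r^{\gamma-\beta})$, and (10) together with Lemma 3 gives $J(D)=0$.

On the other hand, (1) implies that for almost all $\xi>0$
$$g(\xi)=\frac{\widehat B(\xi)}{L_\infty}=\frac{2\pi}{L_\infty}\int_{(\xi,\infty)}\frac{d\Phi(z)}{z^2\sqrt{1-\xi^2/z^2}} .$$
Lemma 4 and Tonelli's theorem yield
$$0=J(D)\ge(b'-b)\int_0^\infty gY^2\xi^{-3}d\xi .$$
Hence $gY=0$, which means that $(\xi^sg)^2$ is constant. Letting $\xi\to0$ gives $g=g_0$. Then $B=L_\infty K$ is unbounded, a contradiction. ∎

We turn to the examples. Call $g\in C^\infty(0,\infty)$ a *profile* if it equals $g_0$ near $0$, it decreases rapidly at infinity together with all its derivatives, and
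$$f_g(z):=-\frac1{4\pi^3}\int_z^\infty\frac{g'(\xi)\,d\xi}{\sqrt{\xi^2-z^2}}>0\qquad\text{for all }z>0.\tag{11}$$
Put $v=g-g_0$ and define $D$ by $\widehat D=v$. Then $K+D$ is smooth, and $D$ decreases rapidly at infinity with all its derivatives.

By Abel inversion, $K+D$ is a covariance function in $\mathbb R^3$ with spectral density $f_g$, and $f_{g_0}(z)=c_2z^{\alpha-3}$. Dividing by the value at the origin defines a field, for which
$$B_r=\frac{K+D_r}{\widetilde L(r)},\qquad \widetilde L(r)=\frac{f_g(1/r)}{f_{g_0}(1/r)} .$$
Since $|g'|\le C|g_0'|$, the function $\widetilde L$ is bounded, and $0\le K+D_r\le CK$ as operators. Expanding (11) for small $z$ gives, for large $r$, the convergent series
$$\widetilde L(r)=1+\sum_{j\ge1}C_j\,\mathsf M_j\,r^{-(s+2j-1)},\qquad \mathsf M_j=\int_0^\infty v\,\xi^{-2j}d\xi.\tag{12}$$
So the field satisfies Assumptions 1 and 2, for instance with $\tau=-\frac12$.

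Let $[\,\cdot\,]$ denote the value of an expression at $g$ minus its value at $g_0$. Define
$$\mathsf A_m=\int[g^m]\,\xi\,d\xi,\qquad \mathsf G_m=\int[g^{m-2}g'^2]\,\xi\,d\xi,\qquad \mathsf E=\int[(\Delta g)^2]\,\xi\,d\xi,$$
$$\mathsf R_m=-\int g^{m-3}g'(\xi g'+sg)^2d\xi,\qquad \mathsf F_{m,j}=2\sum_{j_1+\dots+j_m=j}\int\Big[\prod_{i=1}^m\mathcal L_{j_i}g\Big]\xi\,d\xi .$$

**Lemma 5.** *For a profile and a smooth weight, with constants $c_i$ depending on $h$ and $m$,*
$$\delta_2(K+D_r)=c_1\mathsf A_2r^{2-2s}+c_2\mathsf G_2r^{-2s}+c_3\mathsf E\,r^{-2s-2}+O(r^{-2s-4}),$$
$$\delta_m(K+D_r)=c_1\mathsf A_mr^{2-ms}+(c_2\mathsf G_m+c_3\mathsf R_m)r^{-ms}+O(r^{-ms-2}),\qquad m\ge3 .$$
*If $h\equiv1$, then $\delta_2=c_1\mathsf A_2r^{2-2s}+O(r^{-n})$ for all $n$, and $\delta_m\sim\sum_j\mathsf F_{m,j}r^{2-ms-2j}$ for $m\ge3$.*

*Proof.* *Step 1: $m=2$.* Let $H(z)$ be $2\pi\int_Sh(x)\bar h(x,z)\sigma(dx)$, where $\bar h(x,z)$ is the mean of $h$ over the points at distance $z$ from $x$. Then
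$$\delta_2=r^{2-2s}\int_0^{2r}(2KD+D^2)(t)\,H(t/r)\,t\,dt.\tag{13}$$
The function $H$ is bounded, has a Taylor expansion in $z^2$ at $0$, and is constant if $h\equiv1$. By Parseval's identity the moments $\int(2KD+D^2)t^{2j+1}dt$, $j=0,1,2$, are multiples of $\mathsf A_2$, $\mathsf G_2$ and $\mathsf E$. This proves the claims for $m=2$.

*Step 2: eigenvalues.* Let $U(t)=\int_{\mathbb R}D(\sqrt{t^2+u^2})\,du$. Its one-dimensional Fourier transform is $v$, and all the functions $(t\partial_t)^iU$ are bounded and rapidly decreasing. Insert into (3) the Mehler–Dirichlet formula [13]
$$P_\ell(1-z^2/2)=\frac2\pi\int_0^{2\arcsin(z/2)}\frac{\cos\omega_\ell\varphi}{\sqrt{z^2-4\sin^2(\varphi/2)}}\,d\varphi .$$
Interchange the integrals and extend the one over $z$ to infinity. For every $n$, uniformly in $\ell$, the eigenvalues of $D_r$ are
$$d_\ell=2r^{-s}\int_0^{\pi r}\cos\frac{\omega_\ell t}r\;U\Big(2r\sin\frac t{2r}\Big)dt+O(r^{-n}).$$
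By Taylor's formula, on $[0,\pi r]$,
$$U\Big(2r\sin\frac t{2r}\Big)=\sum_{j<n}(t/r)^{2j}q_j(t\partial_t)U(t)+O\big(r^{-2n}(1+t)^{-2}\big).$$
Therefore, uniformly in $\ell$,
$$d_\ell=\sum_{j<n}r^{-s-2j}(\mathcal L_jv)(\omega_\ell/r)+O(r^{-s-2n}).\tag{14}$$

Fix a large $n$ and put $\lambda_r(\omega)=\lambda(\omega)+\sum_{j<n}r^{-s-2j}(\mathcal L_jv)(\omega/r)$. Then $\lambda_r=\lambda$ for $\omega\le c_0r$ with some $c_0>0$, and $|\lambda_r^{(i)}(\omega)|\le C_i\omega^{-s-i}$. By (4), with differentiation allowed,
$$\lambda_r(\omega)=\sum_{j<n}r^{-s-2j}(\mathcal L_jg)(\omega/r)+O(\omega^{-s-2n}).\tag{15}$$
Since $s>1$, all the operators involved have bounded Hilbert–Schmidt norms. So for $m\ge3$ we may replace $K+D_r$ by the operator with eigenvalues $\lambda_r(\omega_\ell)$, with an error $O(r^{-2n})$ in the trace.

*Step 3: the diagonal part.* Put $E_i=\omega_{\ell_i}^2$ and
$$F(E_1,\dots,E_m)=\prod_i\lambda_r(\sqrt{E_i})-\frac1m\sum_i\lambda_r^m(\sqrt{E_i})-\big(\text{the same with }\lambda\big).$$
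Then
$$\delta_m=\frac{\int_S h^m d\sigma}{4\pi}\sum_\ell2\omega_\ell(\lambda_r^m-\lambda^m)(\omega_\ell)+\sum_{\ell_1,\dots,\ell_m}F\cdot\operatorname{tr}(\Pi_{\ell_1}h\cdots\Pi_{\ell_m}h)+O(r^{-2n}).\tag{16}$$

For a smooth function $\phi$ that vanishes near $0$ and has integrable derivatives, $\sum_\ell\phi(\omega_\ell/r)-r\int\phi$ decays faster than any power of $r$. Hence, by (15), the first sum in (16) has the expansion $\sum_j\mathsf F_{m,j}r^{2-ms-2j}$. For $h\equiv1$ the second sum vanishes, which proves the last claim.

We have $\mathsf F_{m,0}=2\mathsf A_m$, and integration by parts gives
$$\mathsf F_{m,1}=-\frac{m(m-1)(m-2)}{24}\int[g^{m-3}g'^3]\,\xi^2d\xi=\frac{m(m-1)(m-2)}{24}(\mathsf R_m+2s\mathsf G_m).$$

*Step 4: the second sum.* Put $\omega=\omega_{\ell_1}$ and $k=\max_i|\ell_i-\ell_1|$. Only harmonics of $h$ of degree at least $|\ell-\ell'|$ contribute to $\Pi_\ell h\Pi_{\ell'}$. So the trace in (16) is $O(\omega(1+k)^{-n'})$ for every $n'$.

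The function $F$ vanishes unless $\omega+k\ge c_0r$. Hence the terms with $k>\omega/2$ are negligible to all orders, and in the others $\omega\ge2c_0r/3$.

Expand $F$ at $(E_1,\dots,E_1)$ to degree three. The remainder is $O(k^4\omega^{-ms-4})$ and contributes $O(r^{-ms-2})$. The Taylor polynomial may be summed over all $\ell_2,\dots,\ell_m$, again with a negligible error. Its terms of degrees $0$ and $1$ vanish. The term of degree $2$ is a fixed quadratic form in the differences $E_i-E_{i+1}$, multiplied by
$$\omega^{-2}\big(\lambda_r^{m-2}\lambda_r'^2-\lambda^{m-2}\lambda'^2\big)(\omega).$$
The coefficients of degree $3$ are $O(\omega^{-ms-6})$.

Each factor $E_i-E_{i+1}$ replaces the corresponding $h$ by its commutator with the spherical Laplacian, up to sign. So a monomial of degree $j$, summed over $\ell_2,\dots,\ell_m$, gives $\operatorname{tr}(\Pi_{\ell_1}\mathcal P)$ for a differential operator $\mathcal P$ of order at most $j$. Averaging over rotations preserves this trace and turns $\mathcal P$ into a polynomial in the Laplacian of degree at most $j/2$. For $j=2,3$ the trace is therefore $\omega(c\,\omega^2+c')$.

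Thus the second sum in (16) equals
$$c\sum_\ell\omega_\ell\big(\lambda_r^{m-2}\lambda_r'^2-\lambda^{m-2}\lambda'^2\big)(\omega_\ell)+O(r^{-ms-2})=c\,\mathsf G_mr^{-ms}+O(r^{-ms-2}).\qquad∎$$

**Lemma 6.** *Consider a profile and a smooth weight $h\not\equiv0$. Suppose that $\delta_m(K+D_r)=O(r^{-N})$ for every $m\ge2$. Then $\rho(\widetilde L(r)X_r(h),X(h))=O(r^{-N})$. If also $\widetilde L(r)=1+O(r^{-N})$, then $\rho_r(h)=O(r^{-N})$.*

*Proof.* For $0\le\tau\le1$ put $A=K+\tau D_r$, so that $0\le A\le CK$. Let $\varphi_\tau$ be the characteristic function of the second-chaos variable associated with $T=A^{1/2}hA^{1/2}$. With $z=2it$ write
$$\log\varphi_\tau(t)=\sum_{m=2}^{2p}\frac{z^m}{2m}\operatorname{tr}(hA)^m+R_\tau(z).$$
Then
$$\partial_\tau R_\tau=\tfrac12z^{2p+1}\operatorname{tr}\big[D_r(hA)^p\,h(1-zAh)^{-1}(Ah)^p\big].$$
This follows from the power series for small $z$, and for all imaginary $z$ by analytic continuation.

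Since $T$ is self-adjoint and $(1-zAh)^{-1}=1+zA^{1/2}(1-zT)^{-1}A^{1/2}h$, this inverse has norm at most $C(1+|t|)$. The operator $A$ raises Sobolev regularity by $s$, uniformly in $r$ and $\tau$, and $h$ preserves it. Hence $\|\Pi_\ell(hA)^p\|\le C\omega_\ell^{-ps}$.

By (14), the $d_\ell$ are bounded, and they are $O(r^{-n})$ for all $n$ when $\omega_\ell\le c_0r$. So the last trace is at most
$$C(1+|t|)\sum_\ell\omega_\ell^{1-2ps}|d_\ell|\le C(1+|t|)\,r^{2-2ps}.$$
Choosing $p$ large, we obtain
$$|\varphi_1(t)-\varphi_0(t)|\le Cr^{-N}t^2(1+|t|)^{2p}\max(|\varphi_0(t)|,|\varphi_1(t)|).$$

The operator $K^{1/2}hK^{1/2}$ has infinite rank, and $\|D_r\|\to0$. Since $|\varphi_\tau(t)|=\prod_k(1+4t^2w_k^2)^{-1/4}$, the maximum above is at most $C(1+|t|)^{-2p-4}$ for large $r$. Fourier inversion proves the first claim.

Finally, $\varphi_0'$ is integrable, so $|x|$ times the density of $X(h)$ is bounded. Hence $\rho(cX(h),X(h))\le C|c-1|$ for $c$ near $1$, which gives the second claim. ∎

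**Proof of Theorem 2.** Regard the functionals above as functions of $v$. They are additive on functions with disjoint supports. Each has an exponent $e>0$ such that
$$\mathsf F\big(\epsilon^{-s}v(\cdot/\epsilon)\big)=\epsilon^{-e}\,\mathsf F(v).\tag{17}$$
The exponents are as follows.

| Functional | $\mathsf A_m$ | $\mathsf G_m$, $\mathsf R_m$ | $\mathsf E$ | $\mathsf M_j$ |
|---|---|---|---|---|
| Exponent | $ms-2$ | $ms$ | $2s+2$ | $s+2j-1$ |

By (12) and Lemmas 5 and 6, it suffices to find a profile at which all those with $e<\gamma$ vanish. These are $\mathsf E,\mathsf R_3,\mathsf R_4$ and a family $\mathcal F$ contained in $\{\mathsf A_2,\dots,\mathsf A_6,\mathsf G_2,\mathsf G_3,\mathsf G_4,\mathsf M_1,\mathsf M_2,\mathsf M_3\}$.

The functionals $\mathsf R_m$ have no linear part. Integration by parts shows that each of the others has linear part $c\int v\,\xi^{s-e-1}d\xi$ with $c\neq0$.

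Two exponents in $\mathcal F\cup\{\mathsf E\}$ could coincide only if $ks\in\mathbb Z$ for some $1\le k\le5$. The cases $k\le4$ are excluded by the hypothesis. The case $k=5$ requires $6s-2=s+5$, and this common value then exceeds $\gamma$. So the linear parts are linearly independent. Choose functions $u_{\mathsf F}\in C_c^\infty(\frac12,1)$, $\mathsf F\in\mathcal F\cup\{\mathsf E\}$, dual to them.

Fix the following objects:

- a smooth, positive, non-increasing function $\chi$, equal to $1$ on $[0,1]$ and to $e^{-\xi}$ for large $\xi$;
- a function $\psi\in C_c^\infty(-1,1)$ with $\int\psi'^3=-1$;
- two distinct points $\xi_1,\xi_2\in(1,2)$.

For $R\ge4$ and small $\delta,\epsilon>0$ define $v$ as a sum of four pieces with disjoint supports:
$$v=g_0\cdot\big(\chi(\xi/R)-1\big)+\sum_{\mathsf F\in\mathcal F}x_{\mathsf F}u_{\mathsf F}+\sum_{i=1}^2t_i^{1/3}\delta^{2/3}\psi\Big(\frac{\xi-\xi_i}\delta\Big)+y\,\epsilon^{s+2}u_{\mathsf E}(\xi/\epsilon).$$
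The unknowns are $x=(x_{\mathsf F})$, $t=(t_1,t_2)$ and $y$. The pieces contribute as follows.

1. By (17), the first piece contributes $R^{-e}$ times a constant to each functional.
2. The second contributes $x_{\mathsf F}+O(|x|^2)$ to $\mathsf F\in\mathcal F$, and $O(|x|^2)$ to $\mathsf R_3,\mathsf R_4,\mathsf E$.
3. For bounded $t$, the third piece has supremum $O(\delta^{2/3})$, and its derivative has squared $L_2$ norm $O(\delta^{1/3})$. As $\delta\to0$, it contributes $o(1)$ to $\mathsf F\in\mathcal F$. To $\mathsf R_m$ it contributes $\tau_m+o(1)$, where $\tau_m=\sum_it_i\xi_i^2g_0^{m-3}(\xi_i)$. The linear map $t\mapsto(\tau_3,\tau_4)$ is invertible. The contribution to $\mathsf E$ is bounded for each fixed $\delta$.
4. By (17), for bounded $y$ the fourth piece contributes $y+o(1)$ to $\mathsf E$ as $\epsilon\to0$. To every other functional it contributes $O(\epsilon^{4s+4-e})=o(1)$.

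Consider the box $|x_{\mathsf F}|\le\varrho$, $|\tau_m|\le\varrho$, $|y|\le y_0$. Choose in turn $\varrho$ small, $R$ large, $\delta$ small, $y_0$ large and $\epsilon$ small. Then
$$(x,\tau_3,\tau_4,y)\mapsto(\mathcal F,\mathsf R_3,\mathsf R_4,\mathsf E)$$
is the identity plus a continuous map of the box into itself. By Brouwer's theorem it has a zero.

It remains to check (11). The function $g_0\chi(\cdot/R)$ is strictly decreasing, so it satisfies (11). Its density is at least $cf_{g_0}$ on $(0,2]$, uniformly in $R\ge4$. The other three pieces change $f_g$ only on $(0,2]$. There they change $f_g/f_{g_0}$ by $O(\varrho)$, $O(\delta^{1/6})$ and $O(y_0\epsilon^{2s+2})$, respectively. So the parameters can be chosen to make $g$ a profile. It does not depend on $h$. ∎

**Remark 1.** If the normalisation $L(r)$ is replaced by its limit, the conditions $\mathsf M_j=0$ are unnecessary. The remaining exponents coincide only for $\alpha=\frac23$. With this normalisation, which Theorem 1 also covers, the optimal exponent is thus $8-3\alpha$ for every $\alpha\ne\frac23$.

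**Proof of Theorem 3.** (i) By (12) and Lemmas 5 and 6, we need a profile at which $\mathsf A_2$ vanishes, together with those $\mathsf M_j$ and $\mathsf F_{m,j}$, $m\ge3$, whose exponents are below $N$. The exponent of $\mathsf F_{m,j}$ is $e=ms-2+2j$. So there are finitely many conditions, and their exponents are distinct because $s$ is irrational.

Since $\xi^{2j}\mathcal L_j=\pi_j(-\theta)$, the linear part of $\mathsf F_{m,j}$ is
$$2m\,c(s)^{m-1}Q_{m,j}(s)\int v\,\xi^{s-e-1}d\xi,$$
where
$$Q_{m,j}(s)=\sum_{j_1+\dots+j_m=j}\pi_{j_1}\big(2-2j-(m-1)s\big)\,\pi_{j_2}(s)\cdots\pi_{j_m}(s).$$
This polynomial has rational coefficients. Its coefficient of $s^{3j}$ is
$$\frac{\big(m-1-(m-1)^3\big)^j}{24^jj!}\ne0 .$$
As $s$ is transcendental, $Q_{m,j}(s)\ne0$, and the linear parts are independent. The construction in the proof of Theorem 2, with only its first two pieces, gives the profile.

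(ii) Suppose that $\rho_r:=\rho_r(1)=O(e^{-cr})$. Let $\lambda_{\ell,r}$ be the eigenvalues of $B_r$. By (3), Assumption 1 and $L_0\sim L$, they converge to the distinct positive numbers $\lambda_\ell=\lambda(\omega_\ell)$. Put
$$\mathcal E_r(z)=\prod_\ell\big((1-z\lambda_{\ell,r})e^{z\lambda_{\ell,r}}\big)^{2\ell+1},$$
and define $\mathcal E$ in the same way from the $\lambda_\ell$.

The variances are bounded, as in Lemma 1, so $|\mathcal E_r(z)|\le e^{C|z|^2}$. The value $\mathcal E_r(2it)$ is the inverse square of the characteristic function of $X_r(1)$. By Chebyshev's inequality the two distribution functions differ by at most $\min(\rho_r,Cx^{-2})$. Hence $|\mathcal E_r-\mathcal E|\le C\rho_r^{1/2}$ on the segment $[0,2i]$.

By the two-constants theorem, $\mathcal E_r-\mathcal E$ is exponentially small in $r$ on every fixed disc. Evaluate it at $1/\lambda_{\ell,r}$, where $\mathcal E_r$ vanishes. Since $\mathcal E$ has a zero of finite order at $1/\lambda_\ell$,
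$$\lambda_{\ell,r}-\lambda_\ell=O(e^{-c_\ell r})\qquad\text{for each }\ell.\tag{18}$$

Let $I_j(x)=\frac1{j!}\int_0^xB(\sqrt u)(x-u)^jdu$, and let $I_j^0$ be the same integral for $K$. Then $I_{j+1}'=I_j$. The polynomial $(4-z^2)^j$ is a combination of the $P_\ell(1-z^2/2)$. So (3) and (18) give, for $x=4r^2$,
$$I_j(x)=L(r)\,I_j^0(x)\big(1+O(e^{-c_j\sqrt x})\big).$$
It follows that
$$\big(\log(I_1/I_1^0)\big)'=I_0/I_1-I_0^0/I_1^0=O(e^{-c\sqrt x}).$$
Thus $I_1/I_1^0$, and with it $L(r)$, converges exponentially fast in $r$ to some $L_\infty\in(0,\infty)$.

The functions $e_j=I_j-L_\infty I_j^0$ therefore satisfy
$$e_j(0)=0,\qquad e_{j+1}'=e_j,\qquad e_j(x)=O(e^{-c_j\sqrt x}).$$
Integration by parts gives $\int_0^\infty e_0(x)x^jdx=0$ for all $j\ge0$. So the exponentially decaying function $|t|e_0(t^2)$ on $\mathbb R$ has all moments zero. Its Fourier transform is analytic in a strip, hence $e_0\equiv0$. Then $B=L_\infty K$, which contradicts the boundedness of $B$. ∎

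## 5. The simulated model

The simulations in [8] use the Cauchy field, $B(t)=(1+t^2)^{-\alpha/2}$, with $\alpha=\frac23$. For this field $L(r)=1+O(r^{-2})$, by the expansion at zero of the modified Bessel function in its spectral density. Also
$$\int_0^\infty(B^2-K^2)\,t\,dt=-\frac1{2-2\alpha}.$$
Formula (13) with $D=B-K$ and dominated convergence give
$$\delta_2(B_r)\sim-\frac{\pi}{1-\alpha}\,r^{2\alpha-2}\int_Sh^2d\sigma .$$
By Lemma 1, $\varkappa(\eta,h)\le2-2\alpha$ for every smooth $h\not\equiv0$. So the exponent of the simulated model is at most $\frac23$, and the linear fit of $\log\rho$ against $r$ cannot persist.

Other fields with $\alpha=\frac23$ converge much faster. For this $\alpha$ the functionals in $\mathcal F$ with exponents below $\frac{14}3$ are $\mathsf A_2,\mathsf A_3,\mathsf A_4,\mathsf G_2,\mathsf G_3,\mathsf M_1,\mathsf M_2$, and their exponents are distinct. Impose only these conditions and $\mathsf R_3=\mathsf R_4=0$, and omit the fourth piece in the proof of Theorem 2. This gives a field with $\rho_r(h)=O(r^{-14/3})$ for all smooth weights. The barrier of Theorem 1 is $6$.

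## 6. Directions for future research

We have not determined the optimal exponent for $\alpha=\frac23$, where it lies in $[\frac{14}3,6]$. For the other four excluded values it is determined only under the normalisation of Remark 1.

The results concern spheres in $\mathbb R^3$ and the errors $\eta^2-1$. The constants in Lemma 4 are specific to this dimension. Other dimensions, other surfaces and higher Hermite ranks remain open.

For the constant weight, Theorem 3 leaves a gap between arbitrary powers and exponential decay. We do not know whether a single field can converge faster than every power of $r$.
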